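# On the number of solutions of the Riccati equations for linear distributed time-delay systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal control of a linear system with pointwise and distributed state delay is computed from Riccati equations for a matrix $\Pi_0$ and two kernels. Without delay, and for positive definite weights, the condition $\Pi_0>0$ singles out the stabilizing solution. It is shown that this can fail in the presence of delay, and the extent of the failure is determined. For stabilizable systems with positive definite weights, all solutions are described. Those with $\Pi_0>0$ produce at most $e^{52nhL}$ closed-loop spectra, where $n$ is the dimension, $h$ the delay and $L$ a norm of the coefficients. For short delays there is only one such solution. For long delays, under a controllability and a nondegeneracy assumption, there are exponentially many, and all but one are destabilizing. The exact exponential rate is obtained for scalar systems with a pointwise delay, or with a smooth kernel that is not flat at the maximal delay. Additionally, a scalar test that recognizes the optimal solution is given.

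## 1 Introduction

The Dynamic Programming approach to the infinite horizon quadratic problem for time-delay systems goes back to Krasovskii [1]. Ross and Flügge-Lotz [2] reduced it to five relations for a matrix $\Pi_0$ and two kernels $\Pi_1,\Pi_2$. Delfour, McCalla and Mitter [3] proved that a stabilizing solution exists for every stabilizable system. Exact solutions for special performance indices were found in [4], where the lack of an effective positivity test for the associated functional was pointed out. Ortega-Martínez, Santos-Sánchez, Rodríguez-Guerrero and Mondié [5] constructed the Bellman functional for distributed delays and bounded it from both sides.

The optimality theorems of [2] and [5] have two hypotheses: a) the control is stabilizing, and b) the Riccati equations hold with $\Pi_0>0$. In the delay free case, b) implies a). It is natural to ask whether the same is true with delay and, if not, how many solutions satisfy b).

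For matrix Riccati equations, the solution set was described by Willems [6]. Infinite-dimensional versions of his theorem assume a Riesz basis of generalized eigenvectors of the Hamiltonian [7], [8], or an anti-stabilizing solution [9], [10]. Retarded systems do not have these properties in general. Moreover, positivity in those works refers to the whole operator, whereas b) concerns only an $n\times n$ block. The number of solutions satisfying b) does not seem to have been studied.

To answer the question, we first show that every solution arises from the optimal one by reflecting finitely many closed-loop roots. Stabilizability is the only assumption needed. Each reflection lowers $\Pi_0$, so b) limits the set of roots that can be reflected. We then prove that no reflection is possible for short delays, that the number of possible sets is at most exponential in the delay, and that it is exponential under explicit conditions. For two classes of scalar systems we compute the exponent.

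The paper is organized as follows. Section 2 contains the preliminaries and the statements of the three counting theorems. All solutions are described in Section 3. The bounds on their number are proved in Section 4, and the scalar growth rates in Section 5. A closed form example is given in Section 6, followed by concluding remarks.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $^*$ for the conjugate transpose. The state $x_t$ is regarded as an element of $M_2=\mathbb R^n\times L^2([-h,0],\mathbb R^n)$, complexified when needed. The state with $\varphi(0)=w$ and zero past is denoted by $(w,0)$. Roots are counted with multiplicity. The letters $c,C$, with or without subscripts, denote positive constants independent of $h$.

## 2 Preliminaries and Problem Statement

Consider the system

$$
\dot x(t)=\mathcal Lx_t+Du(t),\qquad \mathcal L\varphi=A\varphi(0)+B\varphi(-h)+\int_{-h}^0E(\theta)\varphi(\theta)\,d\theta, \tag{1}
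$$

where $A,B\in\mathbb R^{n\times n}$, $D\in\mathbb R^{n\times r}$, and $E$ is real and continuous. The performance index is

$$
J=\int_0^\infty\big(x^TQx+u^TRu\big)dt,\qquad Q>0,\ R>0. \tag{2}
$$

With $S=DR^{-1}D^T$, the Riccati equations are

$$
\begin{aligned}
&A^T\Pi_0+\Pi_0A-\Pi_0S\Pi_0+\Pi_1(0)+\Pi_1^T(0)+Q=0,\\
&\Pi_1'(\theta)=(A^T-\Pi_0S)\Pi_1(\theta)+\Pi_2(0,\theta)+\Pi_0E(\theta),\\
&(\partial_\xi+\partial_\theta)\Pi_2(\xi,\theta)=-\Pi_1^T(\xi)S\Pi_1(\theta)+E^T(\xi)\Pi_1(\theta)+\Pi_1^T(\xi)E(\theta),\\
&\Pi_1(-h)=\Pi_0B,\qquad \Pi_2(-h,\theta)=B^T\Pi_1(\theta).
\end{aligned}\tag{3}
$$

In [5] the last two terms of the third equation are written as $2E^T(\xi)\Pi_1(\theta)$. We use the symmetric kernel of the same quadratic form.

A *solution* is a real triple $\Pi=(\Pi_0,\Pi_1,\Pi_2)$ satisfying (3), with $\Pi_0^T=\Pi_0$ and $\Pi_2^T(\xi,\theta)=\Pi_2(\theta,\xi)$. Here $\Pi_1$ is of class $C^1$, and $\Pi_2$ is continuous together with its derivative in the direction $(1,1)$. To a solution we associate

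$$
\mathcal P\varphi=\Pi_0\varphi(0)+\int_{-h}^0\Pi_1(\theta)\varphi(\theta)d\theta,\qquad u_\Pi(\varphi)=-R^{-1}D^T\mathcal P\varphi,
$$

$$
V(\varphi)=\varphi^T(0)\Pi_0\varphi(0)+2\varphi^T(0)\int_{-h}^0\Pi_1(\theta)\varphi(\theta)d\theta+\int_{-h}^0\!\int_{-h}^0\varphi^T(\xi)\Pi_2(\xi,\theta)\varphi(\theta)\,d\xi\, d\theta .
$$

The corresponding Hermitian form is $V(\varphi,\tilde\varphi)$. We also set

$$
\Delta(s)=sI-A-Be^{-sh}-\int_{-h}^0E(\theta)e^{s\theta}d\theta,\qquad P(s)=\Pi_0+\int_{-h}^0\Pi_1(\theta)e^{s\theta}d\theta .
$$

The characteristic function of (1) in closed loop with $u_\Pi$ is $f_\Pi=\det(\Delta+SP)$.

Throughout, **system (1) is assumed to be stabilizable**. Equivalently, $\operatorname{rank}[\Delta(s),D]=n$ for $\operatorname{Re}s\ge0$ [11].

**Theorem 1** ([3]; see also [2], [5]). *Equations (3) have a solution $\Pi^+$ whose control $u_+$ is exponentially stabilizing. This control is optimal, and the associated functional $V^+$ is the minimal value of (2).*

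Replacing $x$ by $Q^{1/2}x$ and $u$ by $R^{1/2}u$ changes neither the closed-loop spectra, nor the positivity of $\Pi_0$, nor $\operatorname{tr}(S\Pi_0)$. Except in Section 6, we therefore take $Q=I$ and $R=I$. In these coordinates, let

$$
L_0=\|A\|+\|B\|+\int_{-h}^0\|E(\theta)\|d\theta,\qquad L=L_0+\|D\|,\qquad \ell=hL .
$$

**Definition 1.** A *candidate* is a solution with $\Pi_0>0$. The number of distinct closed-loop spectra produced by candidates is denoted by $N$.

We count spectra because repeated roots can give continuous families of solutions. It will be seen that $N=1$ exactly when $\Pi^+$ is the only candidate, and that every other candidate is destabilizing.

**Problem Statement.** Decide when $N=1$, that is, when hypothesis a) is redundant, and determine how $N$ depends on the delay.

The answer consists of the next three theorems, which are proved in Sections 4 and 5.

**Theorem 2.** *For every stabilizable system (1),*

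$$
N\le e^{52\,nhL}.
$$

*If $\ell\le1/10$ and $n\ell<\ln(1/\ell)$, then $\Pi^+$ is the only candidate.*

For $n\le23$, the second inequality follows from the first.

To study long delays, fix $A,B,D$ and a continuous profile $\mathcal E$ on $[-1,0]$, and put

$$
E(\theta)=h^{-1}\mathcal E(\theta/h). \tag{4}
$$

Then $L$ does not depend on $h$. Define

$$
H(s,z)=\det\big[(sI-A-zB)(-sI-A^T-z^{-1}B^T)+S\big].
$$

**Theorem 3.** *Let (4) hold, and let $(A+zB,D)$ be controllable for some $z\in\mathbb C$. Consider the delays $h$ for which (1) is stabilizable.*

*i) If $H$ depends on $z$, then $N\ge e^{ch}$ for some $c>0$ and all sufficiently large $h$. This is the case whenever $B$ is not nilpotent.*

*ii) If $H$ does not depend on $z$ and $\mathcal E=0$, then $N\le2^n$ for all $h$.*

**Theorem 4.** *Let $n=1$, $A=a$, $B=b$, $S=d^2>0$, and let (4) hold. Then $N$ is the number of candidates.*

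*i) Let $b\neq0$. For $\omega>0$ define $\rho(\omega)$ and $\gamma(\omega)>0$ by*

$$
\rho=\sqrt{a^2+\omega^2},\qquad \cosh\gamma=\frac{\rho^2+b^2+d^2}{2|b|\rho},
$$

*and put*

$$
\tau_\infty=a+\frac1\pi\int_0^\infty\ln\frac{|b|\rho e^{\gamma}}{\omega^2}\,d\omega,\qquad 
\Phi(\beta)=\frac1{2\pi}\int_0^\infty\ln\big(1+e^{-\beta\gamma}\big)d\omega .
$$

*Then*

$$
\lim_{h\to\infty}\frac{\ln N}{h}=\min_{\beta>1}\Big\{\frac{\beta\tau_\infty}{4}+\Phi(\beta)\Big\}>0 .
$$

*ii) Let $b=0$. Suppose that, for an integer $k\ge0$, $\mathcal E\in C^{k+2}$, $\mathcal E^{(j)}(-1)=0$ for $j<k$, and $\mathcal E^{(k)}(-1)\ne0$. Then*

$$
\lim_{h\to\infty}\frac{\ln N}{h}=\frac{a+\sqrt{a^2+d^2}}{4(k+2)} .
$$

In i) the rate does not depend on the kernel. In ii) it depends on the kernel only through $k$, however small the kernel is.

## 3 Main results

In this section we describe all solutions of (3). We begin with the completion of squares and with the factorization of the Hamiltonian characteristic function. Both are classical for the optimal solution [3], [12], and we need them for every solution. Put

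$$
\chi(s)=\det\big(\Delta(s)\Delta^T(-s)+S\big).
$$

**Lemma 1.** *Let $\Pi$ be a solution. For any two trajectories $(x,u)$, $(\tilde x,\tilde u)$ of (1), almost everywhere,*

$$
\frac d{dt}V(x_t,\tilde x_t)=-x^*\tilde x-u^*\tilde u+\big(u-u_\Pi(x_t)\big)^*\big(\tilde u-u_\Pi(\tilde x_t)\big). \tag{5}
$$

*Moreover, with $\Delta_\Pi=\Delta+SP$,*

$$
\begin{bmatrix}I&0\\-P^T(-s)&I\end{bmatrix}
\begin{bmatrix}\Delta(s)&S\\I&-\Delta^T(-s)\end{bmatrix}
\begin{bmatrix}I&0\\P(s)&I\end{bmatrix}
=\begin{bmatrix}\Delta_\Pi(s)&S\\0&-\Delta_\Pi^T(-s)\end{bmatrix}, \tag{6}
$$

*and hence $\chi(s)=f_\Pi(s)f_\Pi(-s)$.*

**Proof of Lemma 1.** Let $\dot x=\mathcal Lx_t+g$ and $\dot{\tilde x}=\mathcal L\tilde x_t+\tilde g$, with arbitrary forcing terms. Write the integrals in $V(x_t,\tilde x_t)$ over $[t-h,t]$ and differentiate. The terms containing $x(t-h)$ or $\tilde x(t-h)$ cancel by the two boundary conditions in (3). The other three equations give

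$$
\frac d{dt}V(x_t,\tilde x_t)=-x^*\tilde x+(\mathcal Px_t)^*S\,\mathcal P\tilde x_t+g^*\mathcal P\tilde x_t+(\mathcal Px_t)^*\tilde g .
$$

For $g=Du$ and $\tilde g=D\tilde u$ this is (5). For $x=e^{-\bar st}w$ and $\tilde x=e^{st}\tilde w$ the left-hand side vanishes, so

$$
P^T(-s)SP(s)+\Delta^T(-s)P(s)+P^T(-s)\Delta(s)=I .
$$

This is the lower left block of (6), and the other blocks are immediate. Taking determinants ends the proof. $\square$

Let $\Delta_+,P_+,f_+$ correspond to $\Pi^+$. Let $\Sigma$ be the multiset of zeros of $f_+$, which are the zeros of $\chi$ in the left half-plane. Put

$$
\tau=\operatorname{tr}(S\Pi_0^+),\qquad A_0=A-S\Pi_0^+,\qquad G=E-S\Pi_1^+ .
$$

**Definition 2.** A *modal pair* of order $m\ge0$ consists of $\Lambda\in\mathbb R^{m\times m}$ and $\Psi\in\mathbb R^{m\times n}$ such that $(\Lambda,\Psi D)$ is controllable and

$$
\Lambda\Psi=\Psi A_0+e^{-\Lambda h}\Psi B+\int_{-h}^0e^{\Lambda\theta}\Psi G(\theta)d\theta. \tag{7}
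$$

Equation (7) says that there is a matrix function $\Psi_1$ with

$$
\Psi_1'=-\Lambda\Psi_1+\Psi G,\qquad \Psi_1(-h)=\Psi B,\qquad \Psi_1(0)=\Lambda\Psi-\Psi A_0. \tag{8}
$$

If $w^T\Lambda=\lambda w^T$ with $w\ne0$, then $w^T\Psi\neq0$ by controllability, and $w^T\Psi\Delta_+(\lambda)=0$ by (7). Thus $\Lambda$ is Hurwitz, and the equation

$$
\Lambda W+W\Lambda^T+\Psi S\Psi^T=0 \tag{9}
$$

has a unique solution $W$, which is positive definite.

The following result extends the idea of [6] to (3).

**Proposition 1.** *The solutions of (3) are exactly the triples*

$$
\begin{gathered}
\Pi_0=\Pi_0^+-\Psi^TW^{-1}\Psi,\qquad \Pi_1(\theta)=\Pi_1^+(\theta)-\Psi^TW^{-1}\Psi_1(\theta),\\ \Pi_2(\xi,\theta)=\Pi_2^+(\xi,\theta)-\Psi_1^T(\xi)W^{-1}\Psi_1(\theta),
\end{gathered}\tag{10}
$$

*where $(\Lambda,\Psi)$ is a modal pair. The eigenvalues $\lambda_1,\dots,\lambda_m$ of $\Lambda$ form a submultiset of $\Sigma$, and*

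$$
f_\Pi(s)=f_+(s)\prod_{j=1}^m\frac{s+\lambda_j}{s-\lambda_j},\qquad 
\operatorname{tr}(S\Pi_0)=\tau-2\sum_{j=1}^m|\operatorname{Re}\lambda_j|. \tag{11}
$$

*The largest dimension of a subspace on which $V$ is negative definite is $m$.*

We call the $\lambda_j$ the *reflected roots* of $\Pi$.

**Proof of Proposition 1.** *Sufficiency.* By subtraction, $\Pi=\Pi^+-X$ is a solution if and only if $X$ satisfies the boundary conditions in (3) and

$$
\begin{aligned}
&A_0^TX_0+X_0A_0+X_0SX_0+X_1(0)+X_1^T(0)=0,\\
&X_1'(\theta)=(A_0^T+X_0S)X_1(\theta)+X_2(0,\theta)+X_0G(\theta),\\
&(\partial_\xi+\partial_\theta)X_2=X_1^T(\xi)SX_1(\theta)+G^T(\xi)X_1(\theta)+X_1^T(\xi)G(\theta).
\end{aligned}
$$

With $\Omega=W^{-1}$, equation (9) reads

$$
\Omega\Lambda+\Lambda^T\Omega+\Omega\Psi S\Psi^T\Omega=0. \tag{12}
$$

Substituting (10) and using (8), the boundary conditions hold, and each of the three equations follows from (12).

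*Necessity.* Let $\Pi$ be a solution, $X=V^+-V$ and $g=u_\Pi-u_+$. Denote the two closed-loop semigroups on $M_2$ by $\mathcal T_+$ and $\mathcal T_\Pi$. By (5), $\dot X=-|g|^2$ along $\mathcal T_+$, and $\dot X=|g|^2$ along $\mathcal T_\Pi$. The first relation gives

$$
X(\varphi)=\int_0^\infty|g(\mathcal T_+(t)\varphi)|^2dt\ge0 .
$$

In particular, $\mathcal N=\{\varphi:X(\varphi)=0\}$ is a closed $\mathcal T_+$-invariant subspace. The second relation gives $X(\varphi)\le0$ whenever $\mathcal T_\Pi(t)\varphi\to0$. The stable subspace of a retarded system has finite codimension [13], so $\mathcal N$ has some finite codimension $m$.

Choose a bounded surjection

$$
Z:M_2\to\mathbb R^m,\qquad Z\varphi=\Psi\varphi(0)+\int_{-h}^0\Psi_1(\theta)\varphi(\theta)d\theta,
$$

with kernel $\mathcal N$. Then $X(\varphi)=(Z\varphi)^T\Omega Z\varphi$ with $\Omega>0$, and $Z\mathcal T_+(t)=e^{\Lambda t}Z$ with $\Lambda$ Hurwitz. Differentiating at $t=0$, for $\varphi\in C^1$, we get

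$$
\Psi\Big(A_0\varphi(0)+B\varphi(-h)+\int_{-h}^0G\varphi\,d\theta\Big)+\int_{-h}^0\Psi_1\varphi'\,d\theta=\Lambda Z\varphi .
$$

Test functions supported in $(-h,0)$ give the differential equation in (8). Integration by parts then gives its two boundary conditions.

Since $g=D^T\Psi^T\Omega Z$, the relation $\dot X=-|g|^2$ is (12). Hence $W=\Omega^{-1}>0$ solves (9), and $(\Lambda,\Psi D)$ is controllable. This proves (10).

*Formulas (11).* Put $\hat Z(s)=\Psi+\int_{-h}^0\Psi_1(\theta)e^{s\theta}d\theta$. By (8), $(sI-\Lambda)\hat Z(s)=\Psi\Delta_+(s)$. Therefore

$$
\Delta_\Pi(s)=\big[I-S\Psi^TW^{-1}(sI-\Lambda)^{-1}\Psi\big]\Delta_+(s).
$$

By (9), $\Lambda+\Psi S\Psi^TW^{-1}=-W\Lambda^TW^{-1}$. The bracket thus has determinant $\det(sI+\Lambda)/\det(sI-\Lambda)$, which is the first formula. As $f_\Pi$ is entire, the $\lambda_j$ form a submultiset of $\Sigma$. The second formula follows from $\operatorname{tr}(\Psi S\Psi^TW^{-1})=-2\operatorname{tr}\Lambda$.

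Finally, $V=V^+\ge0$ on $\ker Z$, whose codimension is at most $m$. On the $m$-dimensional unstable subspace of $\mathcal T_\Pi$, identity (5) gives $V(\varphi)=-\int_{-\infty}^0(|x|^2+|u|^2)dt<0$ for $\varphi\ne0$. $\square$

**Remark 1.** If the zeros of $f_+$ are simple, a solution is determined by its spectrum. Indeed, (10) is invariant under similarity of the pair. After diagonalizing $\Lambda$, the rows of $\Psi$ are left null vectors of the matrices $\Delta_+(\lambda_j)$, and these are unique up to scaling.

The number $\tau$ can be computed from the data by a Bode type integral, compare [14]. This yields a positivity test for solutions of (3).

**Corollary 1.** *We have*

$$
\tau=\operatorname{tr}A+\frac1\pi\lim_{T\to\infty}\int_0^T\ln\frac{\chi(i\omega)}{\omega^{2n}}\,d\omega, \tag{13}
$$

$$
\tau\le2nL,\qquad \Pi_0^+\ge\frac1{2L}I. \tag{14}
$$

*For a solution $\Pi$, each of the following is equivalent to $\Pi=\Pi^+$: the control $u_\Pi$ is stabilizing; $V\ge0$; $\operatorname{tr}(S\Pi_0)$ equals the right-hand side of (13).*

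**Proof of Corollary 1.** Let $F(s)=\ln\big(f_+(s)/(s+1)^n\big)$ on $\operatorname{Re}s\ge0$, with the branch that vanishes at infinity. The function $sF(s)$ is bounded, and it tends to $-\operatorname{tr}A_0-n$ on each ray $|\arg s|<\pi/2$. Cauchy's theorem on half-discs gives

$$
\int_{-T}^TF(i\omega)d\omega\to-\pi(\operatorname{tr}A_0+n).
$$

Take real parts, and use $|f_+(i\omega)|^2=\chi(i\omega)$ and $\int_0^\infty\ln(1+\omega^{-2})d\omega=\pi$. This proves (13).

For $\operatorname{Re}s\ge0$ we have $\|\Delta(s)-sI\|\le L_0$, so $\tilde\Delta=\Delta+2LI$ is invertible there. The same computation gives

$$
\frac1\pi\int_0^\infty\ln\frac{|\det\tilde\Delta(i\omega)|^2}{\omega^{2n}}\,d\omega=2nL-\operatorname{tr}A .
$$

On the imaginary axis, $\tilde\Delta\tilde\Delta^*\ge\Delta\Delta^*+4L(L-L_0)I\ge\Delta\Delta^*+S$. Comparing the two integrals gives $\tau\le2nL$.

Along the optimal trajectory from $(w,0)$, Young's inequality gives

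$$
|w|^2=-2\int_0^\infty x^T\dot x\,dt\le2L_0\|x\|_{L^2}^2+2\|D\|\,\|x\|_{L^2}\|u\|_{L^2}\le2L\,w^T\Pi_0^+w .
$$

Finally, by Proposition 1, each of the three conditions means $m=0$. $\square$

## 4 Lower and upper bounds for the number of candidates

For $\lambda\in\Sigma$ put $y_\lambda=h|\operatorname{Re}\lambda|$. A candidate has $\operatorname{tr}(S\Pi_0)\ge0$. By (11) and (14), its reflected roots satisfy

$$
\sum_jy_{\lambda_j}\le\frac{h\tau}2\le n\ell. \tag{15}
$$

We first estimate how many roots are available.

**Lemma 2.** *Every $\lambda\in\Sigma$ satisfies $|\lambda|\le Le^{y_\lambda}$. For $\varrho\ge L$, at most $n(4+5h\varrho)$ elements of $\Sigma$ satisfy $|\lambda|\le\varrho$. Consequently, for $\beta>1$ and $Y\ge0$,*

$$
\sum_{y_\lambda\ge Y}e^{-\beta y_\lambda}\le n\Big(4e^{-\beta Y}+\frac{5\beta}{\beta-1}\,\ell\,e^{-(\beta-1)Y}\Big). \tag{16}
$$

**Proof of Lemma 2.** If $|\lambda|>Le^{y_\lambda}$, the smallest singular values of $\Delta(\pm\lambda)$ exceed $\|D\|$. Then $\chi(\lambda)\ne0$.

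At $s_0=2i\varrho$ we have $\chi(s_0)\ge\varrho^{2n}$. On the circle $|s-s_0|=6\varrho$, at most one of $\pm s$ has negative real part, so $|\chi(s)|\le(82\varrho^2e^{6h\varrho})^n$. By Jensen's formula, $\chi$ has at most $n(\ln82+6h\varrho)/\ln2$ zeros in $|s-s_0|\le3\varrho$. This disc contains the disc $|s|\le\varrho$, in which half of the zeros belong to $\Sigma$. The second claim follows.

Thus at most $n(4+5\ell e^y)$ roots have $y_\lambda\le y$. Integrating this bound against $\beta e^{-\beta y}dy$ over $[Y,\infty)$ gives (16). $\square$

Inequality (15) does not exclude slow roots when $\ell$ is small. For this we separate fast from slow motions, as in the theory of small delays [15].

**Lemma 3.** *If $\ell\le1/10$, every reflected root of a candidate has $y_\lambda\ge\ln(1/\ell)$.*

**Proof of Lemma 3.** It suffices to prove $y_\lambda\ge1$, because then $1\le h|\lambda|\le\ell e^{y_\lambda}$. Suppose that some reflected root has $y_\lambda<1$.

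Let the rows of a real matrix $\Gamma$ be a basis of the left spectral subspace of $\Lambda$ for all such roots, so that $\Gamma\Lambda=\Lambda'\Gamma$. Then $(\Lambda',\Gamma\Psi)$ is a modal pair, and (9) is solved by $\Gamma W\Gamma^T$. Since $\Gamma^T(\Gamma W\Gamma^T)^{-1}\Gamma\le W^{-1}$, this pair also defines a candidate.

We may therefore assume that the candidate $\Pi$ has an unstable root $\mu$, and that all its closed-loop roots have real part less than $1/h$. Its closed-loop trajectories are then $O(e^{\kappa t})$ for some $\kappa<1/h$. Let $\varphi(\theta)=e^{\mu\theta}w$, $|w|=1$, be an eigenfunction. By (5), $2\operatorname{Re}\mu\;V(\varphi)\le-1$, so

$$
V(\varphi)<-h/2. \tag{17}
$$

Define $(\mathcal L'q)(t)=A^Tq(t)+B^Tq(t+h)+\int_{-h}^0E^T(\theta)q(t-\theta)d\theta$. With $x=\varphi$ on $[-h,0)$, consider for $t\ge0$ the equations

$$
x(t)=-\int_t^\infty\big(\mathcal Lx_s-Sq(s)\big)ds,\qquad q(t)=\int_t^\infty\big(x+\mathcal L'q\big)(s)\,ds .
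$$

We work with continuous pairs on $[0,\infty)$ for which

$$
\alpha_1=\sup_{t\ge0}e^{t/h}|x(t)|,\qquad \alpha_2=h^{-1}\sup_{t\ge0}e^{t/h}|q(t)|
$$

are finite. The corresponding quantities for the right-hand sides are at most

$$
\ell+e\ell\alpha_1+\ell^2\alpha_2\qquad\text{and}\qquad\alpha_1+\ell\alpha_2 .
$$

The constant term $\ell$ comes from the given past, since $|\varphi|\le1$ and $e^{t/h}(1-t/h)\le1$. The map is a contraction in the norm $\max(\alpha_1,\alpha_2/2)$. Its fixed point satisfies $\alpha_1\le0.14$ and $\alpha_2\le0.156$.

The function $x$, with $u=-D^Tq$, is a trajectory of (1). Let $(\tilde x,\tilde u)$ be the closed-loop trajectory of $u_\Pi$ with initial state $\tilde x_0=2\varphi-x_0$. Its past is that of $\varphi$, and $|\tilde x(0)|\le2.14$. Integrate (5), where the limit at infinity vanishes because $\kappa<1/h$. Using $x=-\dot q-\mathcal L'q$ and $D\tilde u=\dot{\tilde x}-\mathcal L\tilde x_t$, we get

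$$
V(x_0,\tilde x_0)=\int_0^\infty(x^*\tilde x+u^*\tilde u)dt=q^*(0)\tilde x(0)+\int_0^hq^*(t)g(t)dt .
$$

Here $g(t)$ is the part of $\mathcal L\tilde x_t$ that involves negative times, so $|g|\le L_0$. Hence $|V(x_0,\tilde x_0)|\le0.156\cdot2.24\,h<0.35h$.

The state $\varphi-x_0$ has zero past, and $\Pi_0>0$. With (17), we obtain

$$
0\le V(\varphi-x_0)=V(\varphi)-\operatorname{Re}V(x_0,\tilde x_0)<-0.5h+0.35h,
$$

a contradiction. $\square$

**Proof of Theorem 2.** Put $Y=\ln(1/\ell)$ if $\ell\le1/10$, and $Y=0$ otherwise. The spectrum of a candidate is determined by its reflected roots. These satisfy (15) and $y_\lambda\ge Y$. Therefore

$$
N\le e^{2n\ell}\prod_{y_\lambda\ge Y}\big(1+e^{-2y_\lambda}\big),
$$

and (16) gives

$$
\ln N\le2n\ell+n\big(4e^{-2Y}+10\ell e^{-Y}\big).
$$

The last term equals $14n\ell^2$ if $\ell\le1/10$, and it is at most $50n\ell$ otherwise. This proves the bound.

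If $\ell\le1/10$ and $n\ell<\ln(1/\ell)$, then (15) and Lemma 3 force $m=0$. $\square$

For the lower bound we use a consequence of the Carleson and Shapiro–Shields interpolation theorem [16]. Suppose the points $\zeta_j$ lie in a strip $-C\le\operatorname{Re}\zeta\le-c<0$, and their imaginary parts are at least $1$ apart. Then

$$
c_1\sum_j|w_j|^2\le\int_0^\infty\Big|\sum_jw_je^{\zeta_jt}\Big|^2dt\le c_2\sum_j|w_j|^2, \tag{18}
$$

where $c_1,c_2>0$ depend only on the strip. Applied to each coordinate, (18) also holds for vectors $w_j$.

The matrix $\Pi_0^+$ need not stay bounded as $h\to\infty$. For this reason the estimates below are made relative to $\Pi_0^+$.

**Proof of Theorem 3.** In case ii), $\chi(s)=H(s,e^{-sh})$ is a polynomial of degree $2n$. Thus $\Sigma$ has $n$ elements, and $N\le2^n$.

For $z\ne0$ we have $\omega^{-2n}H(i\omega,i\omega z)\to\det(I-zB)$ as $\omega\to\infty$. Hence $H$ depends on $z$ if $B$ is not nilpotent. We prove the rest of i) in three steps.

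*Step 1: roots near the imaginary axis.* The pair $(A+zB,D)$ is controllable for all but finitely many $z$. So $[sI-A-zB,\,D]$ loses rank at only finitely many points $(s,z)$. Choose $\omega_0>0$ such that this matrix has full rank at $s=i\omega_0$ for every $z$, and such that $H(i\omega_0,\cdot)$ is not constant.

This Laurent polynomial is positive on the unit circle. Its nonzero zeros therefore exist, avoid the circle, and are symmetric with respect to it. One of them is $e^{-\zeta_0}$ with $\operatorname{Re}\zeta_0<0$. Fix a closed disc $\mathcal D$ centered at $\zeta_0$, of radius at most $1$ and contained in the open left half-plane, such that $H(i\omega_0,e^{-\zeta})\ne0$ on its boundary.

Let $s=(2\pi ij+\zeta)/h$, where $\zeta\in\mathcal D$ and $j$ is an integer with $|2\pi j/h-\omega_0|\le\varepsilon$. By the Riemann–Lebesgue lemma, uniformly in $\zeta$ and $j$,

$$
\big\|\Delta(\pm s)-(\pm i\omega_0I-A-e^{\mp\zeta}B)\big\|\le\varepsilon+o(1).
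$$

Fix $\varepsilon<\omega_0/2$ small enough. For large $h$, Rouché's theorem gives, for each such $j$, a root $\lambda_j\in\Sigma$ with $h\lambda_j\in2\pi ij+\mathcal D$. Moreover,

$$
|\Delta^T(\lambda_j)\eta|^2+|D^T\eta|^2\ge c|\eta|^2\qquad\text{for all }\eta\in\mathbb C^n. \tag{19}
$$

The number $K$ of these roots satisfies $ch\le K\le Ch$. Inequality (18) applies to the points $h\lambda_j$ together with their conjugates.

*Step 2: the left null vectors.* Put $\mu_j=-\lambda_j$. Since $\chi(\mu_j)=0$, there is $\eta_j\ne0$ such that $v_j=\Delta^T(\lambda_j)\eta_j$ satisfies $\Delta(\mu_j)v_j+S\eta_j=0$. By (6), the vector

$$
\psi_j=\eta_j-P_+(\mu_j)v_j
$$

satisfies $\psi_j^T\Delta_+(\lambda_j)=0$.

The pair $x=e^{\mu_jt}v_j$, $u=-e^{\mu_jt}D^T\eta_j$ is a trajectory of (1), and $u-u_+(x_t)=-e^{\mu_jt}D^T\psi_j$. Let $\varphi_j$ be its state at $t=0$. By (5) and (19),

$$
|D^T\psi_j|^2=2\operatorname{Re}\mu_j\;V^+(\varphi_j)+|v_j|^2+|D^T\eta_j|^2\ge c|\eta_j|^2 .
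$$

Normalize so that $|D^T\psi_j|=1$. Then $|\eta_j|\le C$.

Integrating (5) over $(-\infty,0]$ and using (18), we get, for all scalars $\alpha_j$,

$$
V^+\Big(\sum_j\alpha_j\varphi_j\Big)\le\int_0^\infty\Big|\sum_j\alpha_je^{\lambda_jt}D^T\psi_j\Big|^2dt\le c_2h\sum_j|\alpha_j|^2 .
$$

Now $V^+((w,0),\varphi_j)=w^*P_+(\mu_j)v_j$. The Cauchy–Schwarz inequality for the nonnegative form $V^+$ gives

$$
\sum_j|w^*P_+(\mu_j)v_j|^2\le c_2h\,w^*\Pi_0^+w .
$$

By (14), also $\sum_j|w^*\eta_j|^2\le Ch\,w^*\Pi_0^+w$. Hence $\sum_j\psi_j\psi_j^*\le Ch\,\Pi_0^+$, and so $\sum_j\psi_j^*(\Pi_0^+)^{-1}\psi_j\le Cnh$. It follows that at least $K/2$ indices satisfy

$$
\psi_j^*(\Pi_0^+)^{-1}\psi_j\le C_3. \tag{20}
$$

*Step 3: reflection.* Let $\mathcal I$ be any set of indices satisfying (20), with $|\mathcal I|<c_1h/(2C_3)$. Let $\Lambda$ be diagonal with entries $\lambda_j,\bar\lambda_j$, and let $\Psi$ have rows $\psi_j^T,\bar\psi_j^T$, for $j\in\mathcal I$. This pair is similar to a real modal pair. In the diagonal coordinates, (10) reads $\Pi_0^+-\Pi_0=\Psi^*W^{-1}\Psi$, where, by (18),

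$$
W=\int_0^\infty e^{\Lambda t}\Psi S\Psi^*e^{\Lambda^*t}dt\ge c_1hI .
$$

Consequently,

$$
\operatorname{tr}\big[(\Pi_0^+)^{-1}(\Pi_0^+-\Pi_0)\big]\le\frac{2C_3|\mathcal I|}{c_1h}<1 .
$$

Since $\Pi_0^+-\Pi_0\ge0$, this implies $\Pi_0>0$. Fix one such set with at least $ch$ elements. Its subsets give at least $2^{ch}$ candidates with distinct spectra. $\square$

## 5 Growth rate for scalar systems

For $n=1$ the trace formula determines $\Pi_0$, and the problem becomes one of counting sets of roots. The location of the roots used below is an instance of the asymptotic continuous spectrum for large delay [17]. The counting uses independent random choices, as is done for integer partitions [18].

**Proof of Theorem 4.** *Step 1: reduction.* Since $d\ne0$, the system is stabilizable for every $h$. The function $f_\Pi=\Delta+d^2P$ determines $\Pi_0$ and $\Pi_1$. Then (3) determines $\Pi_2$ by integration along the lines $\xi-\theta=\text{const}$. Thus $N$ counts candidates.

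Every finite submultiset $\mathcal I\subset\Sigma$ that is invariant under conjugation can be reflected. Indeed, take for $\Lambda$ the companion matrix with these eigenvalues, and for $\Psi$ a cyclic vector. Then (7) reads $f_+(\Lambda)\Psi=0$, which holds. By (11), the resulting solution is a candidate exactly when

$$
\sum_{\lambda\in\mathcal I}y_\lambda<h\tau/2. \tag{21}
$$

Let $\Sigma_c$ consist of the roots with $\operatorname{Im}\lambda>0$, and $\Sigma_r$ of the real roots with $|\lambda|\le L$. By (14), no other real root can occur in (21). Since nonreal roots occur in pairs, for every $\beta>0$ we have

$$
\ln N\le\frac{\beta h\tau}4+\sum_{\Sigma_c}\ln\big(1+e^{-\beta y_\lambda}\big)+\sum_{\Sigma_r}e^{-\beta y_\lambda/2}. \tag{22}
$$

The functions $\zeta\mapsto\chi(i\omega+\zeta/h)$, with $|\omega|\le1$ and $h\ge1$, are uniformly bounded on compact sets. They are at least $d^2$ at $\zeta=0$. By Jensen's formula,

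$$
\#\{\lambda\in\Sigma:\ y_\lambda\le Y,\ |\operatorname{Im}\lambda|\le\varepsilon\}\le C_Y(1+\varepsilon h),\qquad 0\le\varepsilon\le1. \tag{23}
$$

By (23) and Lemma 2, the last sum in (22) is at most $C_Y+(4+5hL)e^{-\beta Y/2}$ for every $Y$. Hence it is $o(h)$.

*Step 2: the limit of $\tau$.* Put $\hat{\mathcal E}(z)=\int_{-1}^0\mathcal E(t)e^{zt}dt$ and $M(s)=a+be^{-sh}+\hat{\mathcal E}(sh)$. Uniformly in $h$,

$$
\ln\frac{\chi(i\omega)}{\omega^2}=-\frac{2\operatorname{Im}M(i\omega)}{\omega}+O(\omega^{-2}),\qquad\omega\to\infty .
$$

The integrals $\int_T^\infty\omega^{-1}\sin(\omega ht)\,d\omega$ are uniformly bounded, and they tend to zero as $h\to\infty$. So the part of (13) over $[T,\infty)$ is $O(1/T)+o(1)$.

On $(0,T]$, the difference $\ln\chi(i\omega)-\ln H(i\omega,e^{-i\omega h})$ tends boundedly to zero. Averaging over the fast phase replaces $\ln H$ by its mean over the unit circle.

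If $b=0$, this mean is $\ln(\omega^2+a^2+d^2)$, and so $\tau\to a+\sqrt{a^2+d^2}$. If $b\neq0$, then

$$
H(i\omega,e^{-\zeta})=2|b|\rho\,\big(\cosh\gamma-\cosh(\zeta+i\phi)\big),\qquad\phi(\omega)=\arg\big(b(i\omega-a)\big)\in(-\pi,\pi). \tag{24}
$$

The mean is $\ln(|b|\rho)+\gamma$, and so $\tau\to\tau_\infty$. By (14), $\tau_\infty\ge d^2/(2L)>0$.

*Step 3: distribution of the roots for $b\ne0$.* Let $F$ be continuous on $[0,\infty)$, with $|F(y)|\le Ce^{-\beta y}$ for some $\beta>1$. We claim that

$$
\frac1h\sum_{\Sigma_c}F(y_\lambda)\to\frac1{2\pi}\int_0^\infty F(\gamma(\omega))d\omega, \tag{25}
$$

and that the same holds if only simple roots are summed.

Fix a large $Y$ and a small $\varepsilon>0$. Put $T=2Le^Y$, and choose $Y'>Y$ larger than $\max_{[\varepsilon,T]}\gamma$. For $\omega_j=2\pi j/h\in[\varepsilon,T]$ we have

$$
\chi(i\omega_j+\zeta/h)=H(i\omega_j,e^{-\zeta})+o(1),
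$$

uniformly in $j$ and for $\zeta$ in compact sets. By (24) and Rouché's theorem, for large $h$ this function has exactly one zero in the rectangle $-Y'\le\operatorname{Re}\zeta\le0$, $|\operatorname{Im}\zeta|\le\pi$. The zero is simple, and it equals $-\gamma(\omega_j)-i\phi(\omega_j)+o(1)$. These roots give a Riemann sum for the integral over $[\varepsilon,T]$.

By Lemma 2, every other root in $\Sigma_c$ either has $y_\lambda>Y$, or has $y_\lambda\le Y$ and $\operatorname{Im}\lambda\le2\varepsilon$. By (16) and (23), their contribution to the left-hand side of (25) is at most $Ce^{-(\beta-1)Y}+C_Y\varepsilon+o(1)$ in absolute value. Letting $\varepsilon\to0$ and then $Y\to\infty$ proves the claim.

*Step 4: proof of i).* We have $\gamma(\omega)=\ln\omega+O(1)$ at infinity. Hence

$$
-\Phi'(\beta)=\frac1{2\pi}\int_0^\infty\frac{\gamma\,d\omega}{1+e^{\beta\gamma}}
$$

decreases strictly from $\infty$ to $0$ on $(1,\infty)$. The minimum in i) is therefore attained at the unique $\beta_*$ with $-\Phi'(\beta_*)=\tau_\infty/4$. The upper bound follows from (22) and (25).

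For the lower bound take $\beta>\beta_*$. Select each simple root of $\Sigma_c$ independently, with probability $(1+e^{\beta y_\lambda})^{-1}$. By (16), the selected set is finite almost surely. Let $U$ be the sum of $y_\lambda$ over this set. By (25), $U$ has mean $-h\Phi'(\beta)+o(h)$ and variance $O(h)$. For large $h$, with probability at least $1/2$, it lies within $h^{2/3}$ of its mean.

Every such outcome has $U<h\tau/4$. Together with the conjugate roots, it satisfies (21). Its probability is

$$
e^{-\beta U}\prod\big(1+e^{-\beta y_\lambda}\big)^{-1}=\exp\big(h\beta\Phi'(\beta)-h\Phi(\beta)+o(h)\big),
$$

where the product runs over all simple roots of $\Sigma_c$. Thus $\liminf h^{-1}\ln N\ge\Phi(\beta)-\beta\Phi'(\beta)$. Letting $\beta\downarrow\beta_*$ proves i).

*Step 5: upper bound in ii).* For $\operatorname{Re}z\le0$ and $|z|\ge1$, integration by parts gives

$$
\hat{\mathcal E}(z)=\frac{\kappa e^{-z}}{z^{k+1}}\big(1+O(|z|^{-1})\big)+O(|z|^{-1}),\qquad \hat{\mathcal E}(-z)=O(|z|^{-1}), \tag{26}
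$$

where $\kappa=(-1)^{k+1}\mathcal E^{(k)}(-1)\ne0$.

Fix $\beta>1/(k+2)$ and a large $Y$, and put $\mu_0=\sqrt{a^2+d^2}$. There are $O(h)$ roots with $|\lambda+\mu_0|<\mu_0/2$, and each has $y_\lambda\ge h\mu_0/2$. By (23), the number of roots with $|h\lambda|\le Y$ stays bounded as $h\to\infty$.

For any other root, $|\lambda^2-\mu_0^2|\ge c(1+|\lambda|)^2$. The equation $\chi(\lambda)=0$ and (26) then give

$$
1+|\lambda|\le C\big(|h\lambda|^{-1}+e^{y_\lambda}|h\lambda|^{-k-1}\big).
$$

As $Y$ is large, it follows that $e^{y_\lambda}\ge c(1+|\lambda|)|h\lambda|^{k+1}$. Apply Lemma 2 to the disc $|\lambda|\le L$ and to the annuli $2^jL<|\lambda|\le2^{j+1}L$. We obtain

$$
\sum_\Sigma e^{-\beta y_\lambda}\le C_Y+ChY^{-\beta}+Ch^{1-\beta(k+1)}\sum_{j\ge0}2^{j(1-\beta(k+2))}.
$$

Since $Y$ is arbitrary, this sum is $o(h)$. By (22) and Step 2, $\limsup h^{-1}\ln N\le\beta(a+\mu_0)/4$. Now let $\beta\downarrow1/(k+2)$.

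*Step 6: lower bound in ii).* Define a real $\vartheta$ by $e^{i\vartheta}=i^{-k-2}\operatorname{sgn}\kappa$. For integers $j\ge h^2$ put

$$
s=\frac1h\Big(2\pi ij-\ln\frac{(2\pi j)^{k+2}}{h|\kappa|}+\zeta\Big),\qquad|\zeta-i\vartheta|\le1 .
$$

By (26), $-\chi(s)/s^2=1-e^{i\vartheta-\zeta}+o(1)$ as $h\to\infty$, uniformly in $j$ and $\zeta$. For large $h$, Rouché's theorem gives distinct roots $\lambda_j\in\Sigma_c$ with $y_{\lambda_j}\le(k+2)\ln j$.

The pair $\{\lambda_j,\bar\lambda_j\}$ satisfies (21) whenever $(k+2)\ln j<h\tau/4$. Hence

$$
N\ge e^{h\tau/(4(k+2))}-h^2-1,
$$

and Step 2 completes the proof. $\square$

## 6 Numerical example

Consider system (1) and index (2) with $E=0$ and

$$
A=0,\qquad B=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad D=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=\operatorname{diag}\{4,5\},\qquad R=1 .
$$

Direct substitution shows that

$$
\Pi_0=\begin{bmatrix}4h+pq&p\\p&q\end{bmatrix},\qquad
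\Pi_1(\theta)=\begin{bmatrix}0&pq-4\theta\\0&p\end{bmatrix},\qquad
\Pi_2(\xi,\theta)=\begin{bmatrix}0&0\\0&pq-4\max(\xi,\theta)\end{bmatrix}
$$

solves (3) whenever $p^2=4$ and $q^2=5+2p$. The closed-loop characteristic function is $s^2+qs+p$. By Proposition 1 and Remark 1, the four solutions below are the only ones.

| $(p,q)$ | Closed-loop roots | $\operatorname{tr}(S\Pi_0)$ | $\Pi_0>0$ |
|---|---|---|---|
| $(2,3)$ | $-1,\,-2$ | $3$ | always |
| $(-2,1)$ | $1,\,-2$ | $1$ | exactly when $h>3/2$ |
| $(-2,-1)$ | $-1,\,2$ | $-1$ | never |
| $(2,-3)$ | $1,\,2$ | $-3$ | never |

Thus hypothesis a) is redundant for this plant exactly when $h\le3/2$. For $h>3/2$, the control

$$
u(t)=2x_1(t)-x_2(t)+2\int_{-h}^0x_2(t+\theta)d\theta
$$

comes from a solution with $\Pi_0>0$, yet the closed loop has the root $s=1$. Corollary 1 rejects it, because

$$
\tau=\frac1\pi\int_0^\infty\ln\frac{(\omega^2+1)(\omega^2+4)}{\omega^4}\,d\omega=3\ne1 .
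$$

This plant belongs to case ii) of Theorem 3. In contrast, for the distributed delay equation

$$
\dot x(t)=-\frac1h\int_{-h}^0x(t+\theta)d\theta+u(t),\qquad Q=R=1,
$$

Theorem 4 gives $e^{h/8+o(h)}$ candidates, of which exactly one is stabilizing.

**Remark 2.** The uniqueness statement in [5, Corollary 1] concerns the cost of a given stabilizing control, and it is not affected by these results. The example shows that the boundary value problem (3) itself need not have a unique solution, even under the constraint $\Pi_0>0$.

## 7 Conclusions

For stabilizable retarded systems with positive definite weights, every solution of the Riccati equations is a finite rank correction of the Bellman functional. The rank equals the number of unstable closed-loop roots. Positivity of $\Pi_0$ identifies the optimal solution for short delays. For long delays, under the assumptions of Theorem 3 i) or of either case of Theorem 4, it admits exponentially many destabilizing solutions. The value of $\operatorname{tr}(S\Pi_0)$ identifies the optimal solution for every delay.

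The existence and the value of $\lim h^{-1}\ln N$ for general matrix systems remain open.
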